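\documentclass{article}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal Constrained Treatment in the Low Infection SIR Model with Constant Rates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the constrained treatment problem of \cite{ding2021}. In the low infection regime, with a constant treatment rate and a risk-averse power utility, they found that the optimal proportion of patients to treat is an explicit constant. Their proof adapts the convex duality theory of constrained portfolios. We make three contributions. First, we prove their theorem in a few lines, by applying one algebraic identity for stochastic exponentials twice. Second, the same lines give the optimal value and the uniqueness of the optimal control. Finally, we extend the result to several treatments with constant rates. The identity is classical, and the point of the article is that it suffices, together with basic It\^o calculus.
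\end{abstract}

\section{Introduction}

This article simplifies the proof of Theorem 2 in \cite{ding2021}, the constrained policy result that gives their paper its title and underlies its application to COVID-19. The theorem concerns the model of \cite{gatto2021} in the low infection regime with a constant treatment rate. The only earlier proof known to us is the original one, which follows \cite{cvitanic1992}. It introduces a family of auxiliary problems, sketches an attainability theorem, compares optimality conditions, passes to a dual problem, and solves the Hamilton--Jacobi--Bellman equation of the dual. We need none of these steps. We write the cost as a positive random variable of mean one times a factor that the constant policy minimizes on every path.

This factorization comes from portfolio theory, where the constant policy goes back to \cite{merton1969}. The closest works are the following. \cite{kuroda2002} use the factorization to change measure, and then solve a Bellman equation. \cite{hu2005} combine it with pointwise optimization over a closed constraint set, using quadratic backward equations and BMO martingales. \cite{nutz2012} shows, through the Bellman equation and a verification theorem, that the optimal constrained portfolio in a L\'evy model optimizes a deterministic function, of which our $g$ is the Brownian analogue. \cite{herdegen2021} give a short verification proof for the unconstrained problem with consumption. The power utilities in these papers have exponent below one and are increasing. Here the exponent exceeds one and the utility is decreasing.

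Compared with these arguments, ours has no candidate value function, no Bellman or backward equation, no change of measure, and no appeal to the Novikov or BMO criteria. We do not claim a new technique. The second moment bound that replaces those criteria is also a textbook device, and specialists in portfolio theory may regard the combination as folklore. Our contribution is to reduce the theorem to this combination, with every step proved.

Section \ref{sec:model} sets up the problem. Section \ref{sec:low} states the theorem and its extension to several treatments. Section \ref{sec:covid} evaluates the policy for COVID-19, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{A Stochastic SIR Model with Constrained Treatment}
\label{sec:model}

Write $I(t)$ for the infected proportion and $\beta$ for the transmission rate. Untreated patients recover at rate $K_0$ and die at rate $\mu_0$. For treated patients the rates are $\bar k_1$ and $\mu_1$, and the effect of treatment carries a noise of volatility $\sigma\neq0$. In the low infection regime the susceptible proportion is frozen at one and there is no transmission noise. The growth rates of the infection without and with treatment are then
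\begin{equation*}
r=\beta-K_0-\mu_0,\qquad b=\beta-\bar k_1-\mu_1 .
\end{equation*}

Let $B$ be a Brownian motion with respect to a filtration satisfying the usual conditions. The filtration may be larger than the one generated by $B$. A \textit{control} is any progressively measurable process $\alpha$ with values in $[0,1]$. It gives the fraction of the infected who are under treatment. Fix a finite horizon $T>0$, an initial value $i>0$ and a risk-aversion parameter $\gamma<0$. Problem (6) of \cite{ding2021} reads
\begin{equation}
\label{problem}
\begin{gathered}
\sup_{0\le\alpha(t)\le1}\mathbb E\Big[-\frac{I(T)^{1-\gamma}}{1-\gamma}\Big],\\
dI(t)=\big(r+\alpha(t)(b-r)\big)I(t)\,dt+\alpha(t)\sigma I(t)\,dB(t),\qquad I(0)=i .
\end{gathered}
\end{equation}
We put $p=1-\gamma>1$, so that $p-1=|\gamma|$ and the task is to minimize $\mathbb E[I(T)^p]$.

\section{Results in the Low Infection Regime}
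\label{sec:low}

\subsection{Constant Treatment Rate}

Define
\begin{equation*}
g(a)=r+(b-r)a+\tfrac12|\gamma|\sigma^2a^2 .
\end{equation*}

\begin{theorem}
\label{thm:main}
Let $\gamma<0$, $\sigma\ne0$ and $i>0$. The constant control
\begin{equation*}
\alpha^*=\min\Big(1,\max\Big(0,\frac{r-b}{\sigma^2|\gamma|}\Big)\Big)
\end{equation*}
is optimal for (\ref{problem}), and every optimal control equals $\alpha^*$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$. The optimal value is $-i^pe^{pTg(\alpha^*)}/p$. In particular, when $\mu_0=\mu_1$,
\begin{equation}
\label{printed}
\alpha^*=\min\Big(1,\max\Big(0,\frac{\bar k_1-K_0}{\sigma^2|\gamma|}\Big)\Big).
\end{equation}
\end{theorem}

We prove this in Appendix \ref{app:main}. Two remarks relate it to the original statement.

First, (\ref{printed}) is the formula printed in Theorem 2 of \cite{ding2021}. The assumption $\mu_0=\mu_1$ appears in the last lines of their proof. Without it, the correct numerator is $r-b=\bar k_1-K_0+\mu_1-\mu_0$.

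Second, their Appendix B also asks admissible controls to keep $I\le1$, a condition absent from their problem (6). Theorem \ref{thm:main} compares $\alpha^*$ with all controls, including these. The condition cannot be imposed on $\alpha^*$ itself: if $\alpha^*>0$, then $I(T)$ is lognormal and exceeds one with positive probability.

\subsection{Multiple Treatments with Constant Rates}

\cite{ding2021} list constrained policies for multiple treatments among their open problems. In the low infection regime with constant rates, our argument covers the following formulation. Let $W$ be an $m$-dimensional Brownian motion and $\Sigma$ a constant $n\times m$ matrix. Let $\delta\in\mathbb R^n$, where $\delta_j$ is the reduction of the growth rate due to treatment $j$. Controls are progressively measurable with values in a nonempty compact set $C\subset\mathbb R^n$, and
\begin{equation}
\label{multi}
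dI(t)=\big(r-\delta\cdot\alpha(t)\big)I(t)\,dt+I(t)\,\alpha(t)^{\top}\Sigma\,dW(t),\qquad I(0)=i>0 .
\end{equation}
Define $G(a)=r-\delta\cdot a+\frac12|\gamma|\,|\Sigma^\top a|^2$.

\begin{theorem}
\label{thm:multi}
Let $\gamma<0$. A control minimizes $\mathbb E[I(T)^p]$ under (\ref{multi}) if and only if it takes values in $\operatorname{argmin}_CG$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$. If $C=\{a:a_j\ge0,\ \sum_ja_j\le1\}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with all $\sigma_j\neq0$, the only minimizer of $G$ on $C$ is
\begin{equation*}
\alpha_j^*=\frac{\max(0,\delta_j-\lambda)}{\sigma_j^2|\gamma|},\qquad j=1,\dots,n,
\end{equation*}
where $\lambda$ is the smallest nonnegative number for which $\sum_j\alpha_j^*\le1$.
\end{theorem}

We prove this in Appendix \ref{app:multi}.

\section{Application to COVID-19}
\label{sec:covid}

Table 1 of \cite{ding2021} gives $\mu_0=\mu_1$, $K_0=0.2559$, $\bar k_1=0.4612$ and $\sigma=0.4418$. Hence $\alpha^*=\min(1,\kappa/|\gamma|)$, where $\kappa=(\bar k_1-K_0)/\sigma^2\approx1.052$. By the uniqueness in Theorem \ref{thm:main}, for the objective in (\ref{problem}) this policy is
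\begin{itemize}
\item strictly better than no treatment for every $\gamma<0$,
\item strictly better than full treatment when $|\gamma|>\kappa$,
\item identical to full treatment when $|\gamma|\le\kappa$, for instance when $\gamma=-1$.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

With low infection and constant rates, the constrained problem amounts to minimizing a quadratic function over the constraint set. The constraint helps the proof, because a bounded control gives the stochastic exponential mean one. The argument relies on the minimum of $g$ being deterministic. It therefore does not settle the constrained problem with an Ornstein--Uhlenbeck treatment rate, or in the moderate infection regime.

\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Besides It\^o's formula, we use two basic facts \citep[Chapters 1 and 3]{karatzas1991}. A nonnegative local martingale started at one has mean at most one, by Fatou's lemma. An It\^o integral $\int_0^T\phi\,dB$ has mean zero if $\mathbb E\int_0^T\phi^2dt<\infty$.

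For a progressively measurable process $h$ bounded by a constant $c$, set
\begin{equation*}
\mathcal E_h(t)=\exp\Big(\int_0^th\,dB-\frac12\int_0^th^2\,ds\Big)=1+\int_0^th\,\mathcal E_h\,dB,
\end{equation*}
where the second equality is It\^o's formula. Comparing exponents gives, for every real $q$,
\begin{equation}
\label{identity}
\mathcal E_h(t)^q=\mathcal E_{qh}(t)\exp\Big(\frac{q(q-1)}2\int_0^th^2\,ds\Big).
\end{equation}

\paragraph{The identity with $q=2$.}
Since $\mathcal E_{2h}$ is a positive local martingale started at one, (\ref{identity}) gives $\mathbb E[\mathcal E_h(t)^2]\le e^{c^2T}$ for $t\le T$. Thus $\mathbb E\int_0^T(h\,\mathcal E_h)^2dt<\infty$, and so
\begin{equation}
\label{meanone}
\mathbb E[\mathcal E_h(T)]=1 .
\end{equation}

\paragraph{The identity with $q=p$.}
For any control $\alpha$, the linear equation in (\ref{problem}) has the solution
\begin{equation*}
I(t)=i\exp\Big(\int_0^t\big(r+\alpha(s)(b-r)\big)ds\Big)\mathcal E_{\sigma\alpha}(t).
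\end{equation*}
It is unique because, by It\^o's formula, the ratio of any solution to this one is constant. The parabola $g$ is strictly convex with vertex at $(r-b)/(\sigma^2|\gamma|)$, so $\alpha^*$ is its only minimizer on $[0,1]$. By (\ref{identity}) and $p-1=|\gamma|$,
\begin{equation}
\label{pathwise}
I(T)^p=i^p\exp\Big(p\int_0^Tg(\alpha(t))\,dt\Big)\mathcal E_{p\sigma\alpha}(T)
\ \ge\ i^pe^{pTg(\alpha^*)}\,\mathcal E_{p\sigma\alpha}(T).
\end{equation}
Taking expectations and using (\ref{meanone}) with $h=p\sigma\alpha$, we obtain
\begin{equation*}
\mathbb E[I(T)^p]\ge i^pe^{pTg(\alpha^*)} .
\end{equation*}
Equality holds exactly when (\ref{pathwise}) is an equality almost surely. As $\mathcal E_{p\sigma\alpha}(T)>0$, this happens exactly when $\alpha=\alpha^*$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$. Finally, $r-b=\bar k_1-K_0$ when $\mu_0=\mu_1$. \qed

\section{Proof of Theorem \ref{thm:multi}}
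\label{app:multi}

For bounded $h$ with values in $\mathbb R^m$, define $\mathcal E_h$ with $h\cdot dW$ and $|h|^2$ in place of $h\,dB$ and $h^2$. Then (\ref{identity}) and (\ref{meanone}) hold with the same proofs. The process $h=\Sigma^\top\alpha$ is bounded because $C$ is compact, and (\ref{pathwise}) becomes
\begin{equation*}
I(T)^p=i^p\exp\Big(p\int_0^TG(\alpha(t))\,dt\Big)\mathcal E_{ph}(T)\ \ge\ i^pe^{pT\min_CG}\,\mathcal E_{ph}(T).
\end{equation*}
Hence $\mathbb E[I(T)^p]\ge i^pe^{pT\min_CG}$, with equality exactly when $G(\alpha)=\min_CG$ almost everywhere. Any constant control in the nonempty set $\operatorname{argmin}_CG$ attains the bound. This proves the first claim.

For the second, $\sum_j\alpha_j^*$ is a continuous function of $\lambda$ that vanishes for large $\lambda$. So the required $\lambda$ exists, and either $\lambda=0$ or $\sum_j\alpha_j^*=1$. We have $\partial_jG(\alpha^*)=-\min(\delta_j,\lambda)\ge-\lambda$, with equality when $\alpha_j^*>0$. Therefore, for every $a\in C$,
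\begin{equation*}
\nabla G(\alpha^*)\cdot(a-\alpha^*)\ \ge\ \lambda\Big(\sum_j\alpha_j^*-\sum_ja_j\Big)\ \ge\ 0 .
\end{equation*}
Since $G$ is strictly convex, $\alpha^*$ is its only minimizer on $C$. \qed

\end{appendices}

\begin{thebibliography}{9}

\bibitem[Cvitani\'c and Karatzas(1992)]{cvitanic1992}
J.~Cvitani\'c and I.~Karatzas.
Convex duality in constrained portfolio optimization.
\textit{Annals of Applied Probability}, 2(4):767--818, 1992.

\bibitem[Ding and Schellhorn(2021)]{ding2021}
Y.~Ding and H.~Schellhorn.
Optimal control of the SIR model with constrained policy, with an application to COVID-19.
arXiv:2105.08848, May 2021.

\bibitem[Gatto and Schellhorn(2021)]{gatto2021}
N.~M. Gatto and H.~Schellhorn.
Optimal control of the SIR model in the presence of transmission and treatment uncertainty.
\textit{Mathematical Biosciences}, 333:108539, 2021.

\bibitem[Herdegen et~al.(2021)]{herdegen2021}
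M.~Herdegen, D.~Hobson, and J.~Jerome.
An elementary approach to the Merton problem.
\textit{Mathematical Finance}, 31(4):1218--1239, 2021.

\bibitem[Hu et~al.(2005)]{hu2005}
Y.~Hu, P.~Imkeller, and M.~M\"uller.
Utility maximization in incomplete markets.
\textit{Annals of Applied Probability}, 15(3):1691--1712, 2005.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
I.~Karatzas and S.~E. Shreve.
\textit{Brownian Motion and Stochastic Calculus}.
Springer, second edition, 1991.

\bibitem[Kuroda and Nagai(2002)]{kuroda2002}
K.~Kuroda and H.~Nagai.
Risk-sensitive portfolio optimization on infinite time horizon.
\textit{Stochastics and Stochastics Reports}, 73:309--331, 2002.

\bibitem[Merton(1969)]{merton1969}
R.~C. Merton.
Lifetime portfolio selection under uncertainty: the continuous-time case.
\textit{Review of Economics and Statistics}, 51(3):247--257, 1969.

\bibitem[Nutz(2012)]{nutz2012}
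M.~Nutz.
Power utility maximization in constrained exponential L\'evy models.
\textit{Mathematical Finance}, 22(4):690--709, 2012.

\end{thebibliography}

\end{document}
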